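\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\iu}{\mathrm i}
\newcommand{\bk}{\mathbf k}
\newcommand{\jb}[1]{\langle #1\rangle}
\allowdisplaybreaks
\title{Generating Regularizing Paths through Space-Filling Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how singular a drift can be regularized by an additive perturbation of given H\"older regularity. Specifically, let $s_d(H)$ be the supremum of all $s$ for which there is an $H$-H\"older path $w$ in $\R^d$ such that the solution of $\mathrm dx=b(x)\,\mathrm dt+\mathrm dw$ is a locally Lipschitz function of $b$ in the norm of $C^{-s}$. Results based on fractional Brownian motion or on generic paths stop below $1/(2H)$, whereas scaling suggests the value $1/H-1$. We prove that neither is the answer. For every $d\geq2$,
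\[
s_d(H)=1/H-\Theta\big(H^{-1/2}\big)\qquad\text{as $H\to0$},
\]
and the lower bound holds for $d=1$ as well. The paths that achieve it are Lipschitz images of space-filling curves built from sawtooth functions, an idea that Riegler et al.\ used to generate rectifiable measures. We also obtain explicit paths with optimal irregularity exponents in the sense of Catellier and Gubinelli.
\end{abstract}

\section{Introduction}
An ill-posed differential equation can become well posed when a rough path is added to it. The standard model for this effect, known as regularization by noise, is
\begin{align}\label{eq:ode}
x_t=\theta_0+\int_0^t b(x_u)\dd u+w_t,\qquad t\in[0,1],
\end{align}
where the drift $b$ is merely a distribution in the H\"older--Besov space $C^{-s}$ on $\R^d$. A basic question is how large $s$ can be if $w$ is H\"older continuous with exponent $H\in(0,1)$.

Davie \cite{da07} proved uniqueness for a bounded measurable drift and almost every Brownian path. Catellier and Gubinelli \cite{cagu16} treated fractional Brownian motion of Hurst index $H$ and obtained existence and uniqueness under the condition
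\begin{align}\label{eq:CG}
s<\frac1{2H}-1,
\end{align}
outside a null set that depends on $b$. Uniqueness in law holds for $s<1/(2H)-1/2$ \cite{bumy24}. Paths that regularize a whole class of drifts at once appear in \cite{cagu16,hape21,gagu22}, with exponents that again stay below $1/(2H)$. Galeati and Gubinelli \cite{gagu24} showed that the underlying notion of irregularity holds for generic $H$-H\"older paths up to order $1/(2H)$, and for no $H$-H\"older path beyond it. The results known to us that go further need additional structure, such as a drift that is a function or a measure \cite{bulemy23}, or Brownian noise together with an enhanced drift \cite{dedi16}.

Scaling points to an exponent twice as large. Zooming in on a time interval of length $h$ multiplies the size of the drift, relative to that of the path, by $h^{1-H-Hs}$. The path therefore dominates at small scales as soon as
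\begin{align}\label{eq:scaling}
s<\frac1H-1.
\end{align}
For time-dependent drifts with integrability exponent at most $2$ in time, the analogous scaling condition is sufficient \cite{gage25}. For the autonomous equation \eqref{eq:ode}, the gap between \eqref{eq:CG} and \eqref{eq:scaling} has remained open. To our knowledge, not a single $H$-H\"older path was known to regularize all of $C^{-s}$ for some $s>1/(2H)$, and nothing was known to prevent such a path from covering the full range \eqref{eq:scaling}.

This paper settles the pathwise problem asymptotically. Let $s_d(H)$ be the best exponent attainable by an $H$-H\"older path (Definition~\ref{dfn:reg}). We show that
\begin{align}\label{eq:main}
\frac1H-\sqrt{\frac{2(d+2)}H}-d-1\ \leq\ s_d(H)\ \leq\ \frac1H-\frac1{2\sqrt H}+2,
\end{align}
where the first inequality holds for all $d\geq1$ and the second for all $d\geq2$. For small $H$, a suitable path thus handles drifts almost twice as singular as those in \eqref{eq:CG}, and it handles all of them simultaneously. Yet for $d\geq 2$ and $H<1/36$, no path reaches the scaling exponent. For instance, if $d=2$ and $H=1/100$, then \eqref{eq:CG} and \eqref{eq:scaling} give $49$ and $99$, while $68<s_2(H)\leq97$.

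The construction starts from the work of Riegler, B\"uhler, Pan, and B\"olcskei \cite{ribupabo24}, which builds on \cite{bate18,peebbo21}. They generate a measure by pushing Lebesgue measure on $[0,1]$ forward under a composition
\begin{align}\label{eq:factor}
w=\Phi\circ\Sigma .
\end{align}
Here $\Phi$ is a Lipschitz map on a latent cube, and the curve $\Sigma$ fills the cube one coordinate at a time. Each coordinate is a sawtooth that runs faster than its predecessors and reproduces the conditional distribution given them. Now, this push-forward is the occupation measure of the path $w$, and smoothness of occupation measures is what drives regularization. In \cite{ribupabo24} the latent dimension is smaller than the ambient one. We take it much larger, so that $\Phi$ averages over many latent coordinates. Since $\Sigma$ distributes its time evenly rather than randomly, the resulting smoothing is of order close to $1/H$.

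Smooth occupation measures are not enough to pass $1/(2H)$ by known arguments, since iterated integrals along $w$ have to be controlled too. To this end, we let the speed of each sawtooth respond to the iterated integrals accumulated so far, in such a way that a Gaussian law for these integrals is preserved. Invariant measures of this product form are known from self-repelling diffusions \cite{tatova12,bega17}, and a related device is used in online vector balancing \cite{lisasa22}. Controlling $K$ levels of iterated integrals costs about $Kd$ derivatives, and stopping at level $K$ costs about $1/(KH)$. The balance of the two produces the square root in \eqref{eq:main}. The converse has a different source. An $H$-H\"older path must linger near each of its local maxima, which creates singularities in its occupation measure, and a suitable drift prevents these singularities from cancelling.

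Section~\ref{sec:reg} defines regularizing paths. Section~\ref{sec:stab} reduces regularization to bounds on iterated integrals. Both inequalities in \eqref{eq:main} are derived in Section~\ref{sec:main}. The space-filling constructions are carried out in Section~\ref{sec:fill}, and Appendix~\ref{sec:app} supplies an a priori estimate.

\subsection{Notation}
We write $e_i$ for the standard basis of $\R^d$, $w^i$ for the components of a path $w$, and $\T=\R/\Z$. We set $\jb{\xi}=1+|\xi|$. A word of length $\ell\geq0$ is a tuple $\bk=(k_1,\dots,k_\ell)$ of letters $k_i\in\Z^d$. Its length is $|\bk|$, its weight is $\jb{\bk}=\prod_i\jb{k_i}$, and $\bk k$ is the word obtained by appending the letter $k$. The $H$-H\"older seminorm on $[0,1]$ is $[\,\cdot\,]_H$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with all their derivatives, and $\|\phi\|_{C^n}=\max_{|\alpha|\leq n}\|\partial^\alpha\phi\|_\infty$. For $s>0$, $\|\cdot\|_{-s}$ is the norm of $C^{-s}=B^{-s}_{\infty,\infty}(\R^d)$. We use two standard consequences of its Littlewood--Paley definition and of the duality with $B^s_{1,1}$ \cite[Chapter 2]{bachda11}:
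\begin{align}
\|e^{\iu\xi\cdot x}\|_{-s}&\leq C\jb\xi^{-s},\label{eq:N1}\\
\Big|\int\chi(x)\,\partial^\alpha b(\theta+x)\,e^{\iu\xi\cdot x}\dd x\Big|&\leq C_{\chi,\alpha}\|b\|_{-s}\jb\xi^{s+|\alpha|}\label{eq:N2}
\end{align}
for all $\xi,\theta\in\R^d$ and $\chi\in C_c^\infty(\R^d)$. Constants $c,C\in(0,\infty)$ may change from line to line.

\section{Regularizing Paths}\label{sec:reg}
For continuous $w$ and $b\in C_b^\infty(\R^d;\R^d)$, equation \eqref{eq:ode} has a unique classical solution $x^{\theta_0,b}$. As in rough path theory \cite{ly98}, we express well-posedness for singular data through continuity of the classical solution map.

\begin{dfn}\label{dfn:reg}
Let $s>0$. A continuous path $w\colon[0,1]\to\R^d$ is \emph{$s$-regularizing} if, for every $R>0$, there is a $C_R$ such that
\begin{align}\label{eq:lip}
\|x^{\theta_0,b}-x^{\tilde\theta_0,\tilde b}\|_\infty\leq C_R\big(|\theta_0-\tilde\theta_0|+\|b-\tilde b\|_{-s}\big)
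\end{align}
for all $\theta_0,\tilde\theta_0\in\R^d$ and all $b,\tilde b\in C_b^\infty$ with $\|b\|_{-s},\|\tilde b\|_{-s}\leq R$. For $H\in(0,1)$, we set
\[
s_d(H)=\sup\{s>0:\text{some $w$ with $[w]_H<\infty$ is $s$-regularizing}\},\qquad\sup\emptyset=0.
\]
\end{dfn}

If $w$ is $s$-regularizing and $b\in C^{-s'}$ with $s'<s$, then the mollifications of $b$ converge to $b$ in $C^{-s}$. Hence \eqref{eq:ode} has a canonical solution, namely the common limit of the classical solutions along all smooth approximations of $b$ in $C^{-s}$.

The following necessary conditions will be used in the converse.

\begin{lem}\label{lem:nec}
Let $w$ be $s$-regularizing, and consider, for a real-valued path $y$, the property
\begin{align}\label{eq:osc}
\Big|\int_u^te^{\iu\xi y_v}\dd v\Big|\leq C\jb\xi^{-s}\quad\text{for all $\xi\in\R$ and $0\leq u\leq t\leq1$.}
\end{align}
\begin{enumerate}
\item[(i)] The path $y=w^1$ satisfies \eqref{eq:osc}.
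\item[(ii)] Let $d\geq2$ and $f\in C_b^\infty(\R)$ with $\|f(x_1)\|_{-s}\leq R$. Then $y_t=w^2_t+\int_0^tf(w^1_v)\dd v$ satisfies \eqref{eq:osc} with a constant that depends on $f$ only through $R$.
\item[(iii)] If $y$ satisfies \eqref{eq:osc} and its oscillation on an interval $\mathcal I$ is at most $r>0$, then $|\mathcal I|\leq2Cr^s$. In particular, $[w]_H<\infty$ implies $s\leq1/H$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $\theta_0=0$. For (ii), let $b=f(x_1)e_2$. The first two components of $x^{0,b}$ are $w^1$ and $y$. Let $\tilde x$ be the solution for the drift $b+\varepsilon\cos(\xi x_2)e_1$. Comparing first components in \eqref{eq:lip} and using \eqref{eq:N1}, we get
\[
\varepsilon\Big|\int_0^t\cos(\xi\tilde x^2_v)\dd v\Big|\leq C\varepsilon\jb\xi^{-s}\quad\text{for all small $\varepsilon>0$.}
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$, so that $\tilde x^2\to y$ uniformly. The sine is treated in the same way, and (ii) follows by taking differences in $t$. The same argument with the drifts $0$ and $\varepsilon\cos(\xi x_1)e_1$ gives (i).

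For (iii), take $\xi=1/r$. As $\cos1>1/2$, the integral of $e^{\iu\xi y}$ over $\mathcal I$ has modulus at least $|\mathcal I|/2$. Applying this to $w^1$ yields $|\mathcal I|\leq C|\mathcal I|^{Hs}$ for all intervals $\mathcal I$, and hence $Hs\leq1$.
\end{proof}

\section{Stability through Iterated Integrals}\label{sec:stab}
We work with the real functions $c_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\Z^d$. They form an orthonormal basis for normalized Lebesgue measure on $(-\pi,\pi)^d$.

\begin{dfn}\label{dfn:bal}
Let $K\in\N$ and $\sigma>0$. A continuous path $w\colon[0,1]\to[0,2]^d$ is \emph{$(K,\sigma)$-balanced} if the iterated integrals
\[
I^{\bk}_{u,t}=\int_{u<t_1<\dots<t_\ell<t}c_{k_1}(w_{t_1})\cdots c_{k_\ell}(w_{t_\ell})\dd t_1\cdots\mathrm dt_\ell
\]
satisfy $|I^\bk_{u,t}|\leq C\jb\bk^{-\sigma}$ for all words of length $\ell\in\{1,\dots,K\}$ and all $0\leq u\leq t\leq1$.
\end{dfn}

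\begin{thm}\label{thm:stab}
Every $(K,\sigma)$-balanced path is $s$-regularizing for
\begin{align}\label{eq:srange}
0<s<\frac{K\sigma}{K+1}-K-1-d.
\end{align}
\end{thm}
\begin{proof}
By \eqref{eq:srange}, we can fix $\gamma\in(1/(K+1),1)$ with
\begin{align}\label{eq:gamma}
(1-\gamma)\sigma>s+K+1+d.
\end{align}
Interpolating between Definition~\ref{dfn:bal} and the trivial bound $|I^\bk_{u,t}|\leq2^\ell(t-u)^\ell$ gives
\begin{align}\label{eq:interp}
|I^\bk_{u,t}|\leq C(t-u)^{\ell\gamma}\jb\bk^{-(1-\gamma)\sigma}\quad\text{for $1\leq\ell=|\bk|\leq K$.}
\end{align}
Let $b,b'\in C_b^\infty$ with $\|b\|_{-s}\leq R$. The function $\theta=x^{\theta_0,b}-w$ and its derivative $\eta$ with respect to $(\theta_0,b)$ in the direction $(\eta_0,b')$ solve
\begin{align}\label{eq:var}
\dot\theta=b(\theta+w_t),\qquad\dot\eta=Db(\theta+w_t)\eta+b'(\theta+w_t).
\end{align}
Since balls are convex, \eqref{eq:lip} follows once we show that
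\begin{align}\label{eq:eta}
\|\eta\|_\infty\leq C_R\max\{|\eta_0|,\|b'\|_{-s}\}.
\end{align}

Suppose first that $\|b'\|_{-s}\leq1$. Fix $\kappa\in C_c^\infty(\R^d;\R^d)$ with $\kappa(\eta)=\eta$ for $|\eta|\leq2$, and $\chi\in C_c^\infty((-\pi,\pi)^d)$ with $\chi=1$ on $[0,2]^d$. For $z=(\theta,\eta)$, expand
\[
B(z,x):=\chi(x)\big(b(\theta+x),\ Db(\theta+x)\kappa(\eta)+b'(\theta+x)\big)=\sum_{k\in\Z^d}B_k(z)c_k(x).
\]
The series converges absolutely with all derivatives because $b$ and $b'$ are in $C_b^\infty$, and \eqref{eq:N2} yields
\begin{align}\label{eq:Bk}
\|B_k\|_{C^K}\leq C_R\jb k^{s+K+1}.
\end{align}
We apply Lemma~\ref{lem:apriori} to the field $V_t(z)=B(z,w_t)$. The operators defined there are
\[
A^\ell_{u,t}=\sum_{|\bk|=\ell}I^\bk_{u,t}\,(B_{k_1}\cdot\nabla)\cdots(B_{k_\ell}\cdot\nabla).
\]
For $1\leq\ell\leq K$ and $n+\ell\leq K+1$, we have
\begin{align}
\|A^\ell_{u,t}\phi\|_{C^n}&\leq C\|\phi\|_{C^{n+\ell}}\sum_{|\bk|=\ell}|I^\bk_{u,t}|\prod_{i=1}^\ell\|B_{k_i}\|_{C^K}\label{eq:A1}\\
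&\leq C_R(t-u)^{\ell\gamma}\|\phi\|_{C^{n+\ell}},\label{eq:A2}
\end{align}
where \eqref{eq:A1} holds because each $B_{k_i}$ is differentiated at most $n+\ell-1\leq K$ times, and \eqref{eq:A2} follows from \eqref{eq:gamma}, \eqref{eq:interp}, and \eqref{eq:Bk}. The lemma provides a $T>0$, depending on $b$ and $b'$ only through $R$, such that solutions of $\dot z=V_t(z)$ move by at most $1$ in time $T$.

If $|\eta_u|\leq1$, then the solution of $\dot z=V_t(z)$ started from $(\theta_u,\eta_u)$ at time $u$ stays in $\{|\eta|\leq2\}$ until time $u+T$. It therefore agrees with the solution of \eqref{eq:var}. As \eqref{eq:var} is linear in $(\eta,b')$, we conclude that, for arbitrary $b'$,
\[
|\eta_t|\leq2\max\{|\eta_u|,\|b'\|_{-s}\}\quad\text{whenever $0\leq t-u\leq T$.}
\]
Iterating $\lceil1/T\rceil$ times establishes \eqref{eq:eta}.
\end{proof}

For $K=1$, the factor $K/(K+1)$ in \eqref{eq:srange} equals $1/2$. This is the regime of Young integration, in which \cite{cagu16,hape21,gagu22} operate.

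\section{The Optimal Regularization Exponent}\label{sec:main}
\subsection{Generating Regularizing Paths}
The lower bound in \eqref{eq:main} results from combining Theorem~\ref{thm:stab} with the space-filling construction in Theorem~\ref{thm:fill} below.

\begin{thm}\label{thm:ach}
Let $d\in\N$ and $H\in(0,1)$. There is an $H$-H\"older path in $\R^d$ that is $s$-regularizing for all
\begin{align}\label{eq:ach}
0<s<\frac1H-\sqrt{\frac{2(d+2)}H}-d-1.
\end{align}
\end{thm}
\begin{proof}
Denote the right-hand side of \eqref{eq:ach} by $s_*$. We may assume that $s_*>0$. Then $n_0:=\sqrt{2/((d+2)H)}>2$. Set $n=\lceil n_0\rceil$ and $K=n-1$. We have
\begin{align}
\frac K{K+1}\Big(\frac1H-\frac{Kd}2\Big)-K-1-d&>\frac1H-\frac1{nH}-\frac{n(d+2)}2-\frac d2\label{eq:opt1}\\
&\geq s_*,\label{eq:opt2}
\end{align}
where \eqref{eq:opt1} uses $K^2/(K+1)<K$ and \eqref{eq:opt2} uses $n_0\leq n\leq n_0+1$. Hence there is a $\sigma\in(0,1/H-Kd/2)$ with $K\sigma/(K+1)-K-1-d\geq s_*$. Theorem~\ref{thm:fill} gives an $H$-H\"older $(K,\sigma)$-balanced path, and Theorem~\ref{thm:stab} applies to it.
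\end{proof}

\subsection{A Matching Converse}
We next show that a loss of order $H^{-1/2}$ is unavoidable for every path.

\begin{thm}\label{thm:conv}
Let $d\geq2$ and $H\in(0,1)$. If an $H$-H\"older path in $\R^d$ is $s$-regularizing, then
\[
s\leq\frac1H-\frac1{2\sqrt H}+2.
\]
\end{thm}
\begin{proof}
Let $w$ be such a path. We may assume that $s>2$, and we know from Lemma~\ref{lem:nec} that $Hs\leq1$. Set
\[
\Delta=1/H-s\geq0,\qquad\gamma=1-H(s-2)=H(\Delta+2).
\]
All constants in this proof are deterministic.

\emph{Step 1:} We construct a random path $y$ with $y_0=w_0^2$ and $[y]_H\leq C$ that satisfies \eqref{eq:osc} and
\begin{align}\label{eq:decor}
\big|\E e^{\iu\xi(y_t-y_u)}\big|\leq C_N\big(1+|\xi||t-u|^\gamma\big)^{-N}\quad\text{for all $N\in\N$.}
\end{align}
Let $\alpha,\alpha_j,\alpha_j'$, $j\geq0$, be independent, with a common $C^\infty$ density supported in $[-1,1]$. Define
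\[
f_J(x)=\alpha+\sum_{j=0}^J2^{j(s-2)}\big(\alpha_j\cos(2^jx)+\alpha_j'\sin(2^jx)\big),\qquad y^J_t=w^2_t+\int_0^tf_J(w^1_v)\dd v.
\]
By \eqref{eq:N1}, $\|f_J(x_1)\|_{-s}\leq C$. So $y^J$ satisfies \eqref{eq:osc} uniformly in $J$, by Lemma~\ref{lem:nec}(ii). Let $h=t-u>0$. By Lemma~\ref{lem:nec}(i), the $j$-th summand contributes to $y^J_t-y^J_u$ at most
\[
C2^{j(s-2)}\min\{h,2^{-js}\}\leq C2^{j(Hs-2)}h^H\leq C2^{-j}h^H.
\]
Thus $y^J$ converges uniformly to a path $y$ that satisfies $[y]_H\leq C$ and \eqref{eq:osc}.

The increment $y_t-y_u$ is an affine function of the independent variables $\alpha,\alpha_j,\alpha_j'$, whose characteristic function decays faster than any power. For \eqref{eq:decor}, it therefore suffices to find one coefficient of modulus at least $ch^\gamma$. Let $L=1+[w]_H$. If $Lh^H>1$, the coefficient $h$ of $\alpha$ will do. Otherwise, let $j\geq0$ be maximal with $2^jLh^H\leq1$. Then $|\int_u^t\exp(\iu2^jw^1_v)\dd v|\geq h/2$, so the coefficient of $\alpha_j$ or that of $\alpha_j'$ has modulus at least $2^{j(s-2)}h/4\geq ch^\gamma$.

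\emph{Step 2:} We bound the occupation measures of $y$ on short time windows. Fix $\varepsilon\in(0,1)$, let $n$ be a large even integer, and set $\lambda=n^{2\gamma(1+\varepsilon)}$. For $i\in\Z$, let $\chi_i(t)=\cos(\pi(nt-i)/2)$ if $|nt-i|\leq1$, and $\chi_i(t)=0$ otherwise. Then $\sum_i\chi_i^2=1$. Put $m_i(\xi)=\int_0^1\chi_i(t)e^{\iu\xi y_t}\dd t$. We claim that, with $C$ independent of $n$,
\begin{align}\label{eq:upper}
\E\sum_i|m_i(\xi)|^2\leq C|\xi|^{-2s}\quad\text{for all $|\xi|\geq\lambda$.}
\end{align}
As in the IMS localization formula \cite[Section 3.1]{cyfrkisi87}, write
\begin{align}\label{eq:IMS}
\sum_i|m_i(\xi)|^2=\Big|\int_0^1e^{\iu\xi y_t}\dd t\Big|^2-\frac12\int_0^1\!\!\int_0^1\sum_i(\chi_i(t)-\chi_i(u))^2e^{\iu\xi(y_t-y_u)}\dd u\dd t.
\end{align}
The first term is at most $C|\xi|^{-2s}$ by \eqref{eq:osc}. To treat the second, divide $[0,1]$ into $n^2$ cells of equal length.

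If $t$ and $u$ lie in cells that are neither equal nor adjacent, then $|\xi||t-u|^\gamma\geq|\xi|n^{-2\gamma}\geq|\xi|^{\varepsilon/(1+\varepsilon)}$. By \eqref{eq:decor} with $N$ large, these pairs contribute at most $C|\xi|^{-2s}$ to the expectation of \eqref{eq:IMS}.

Now let $\mathcal I,\mathcal I'$ be equal or adjacent cells. Only boundedly many $\chi_i$ are nonzero on $\mathcal I\cup\mathcal I'$. For each of them, set $\varphi=\chi_i-\chi_i(t_0)$ with a fixed $t_0\in\mathcal I$. For $q=0,1,2$, the supremum norm and the total variation of $\varphi^q$ on $\mathcal I\cup\mathcal I'$ are at most $Cn^{-q}$. Integration by parts and \eqref{eq:osc} give
\[
\Big|\int_{\mathcal I}\varphi(t)^qe^{\iu\xi y_t}\dd t\Big|\leq Cn^{-q}|\xi|^{-s},
\]
and likewise on $\mathcal I'$. Expanding $(\varphi(t)-\varphi(u))^2$, we see that $\mathcal I\times\mathcal I'$ contributes at most $Cn^{-2}|\xi|^{-2s}$. There are at most $3n^2$ such pairs, which proves \eqref{eq:upper}.

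\emph{Step 3:} We show that every realization of $y$ has many local maxima. Divide $[0,1]$ into closed blocks of length $2/n$, and let $M_p$ be the maximum of $y$ on block $p$. Call an interior block $p$ a peak if $M_p\geq\max\{M_{p-1},M_{p+1}\}$.

Suppose that $M_p$ is monotone along $q$ consecutive blocks. The range of $y$ is covered by $Cn^H$ intervals of length $n^{-H}$, so at least $cqn^{-H}$ consecutive blocks have their maxima in the same interval. On their union, $y$ oscillates by at most $Cn^{-H}$. Lemma~\ref{lem:nec}(iii) yields $qn^{-H-1}\leq Cn^{-Hs}$, that is, $q\leq Cn^{1-H(s-1)}$.

If an interior block $p$ is not a peak and $M_p\geq M_{p-1}$, then $M_{p+1}>M_p$. Hence every run of interior blocks without peaks splits into two monotone runs, and so has at most $Cn^{1-H(s-1)}$ members. Since $0<H(s-1)<1$, there are at least $cn^{H(s-1)}$ peaks when $n$ is large.

\emph{Step 4:} We show that each peak forces some $m_i$ to be large at high frequencies. Set $r=\lambda^{-1-\varepsilon}$. As $\gamma\geq2H$, we have $r^{1/H}\leq n^{-4}$. Choose $N$ with $\varepsilon N>(1+\varepsilon)/H$. Let $\psi\in C_c^\infty(\R)$ be real-valued, nonnegative on $(-\infty,0]$, at least $1$ on $[-1,0]$, and with vanishing moments of orders $0,\dots,N$. The moment conditions can be met by modifying $\psi$ on $(1,2)$.

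Let $t_*$ be a point at which $y$ attains its maximum on a peak, and choose $i$ with $|nt_*-i|\leq1/2$. Each $i$ arises from at most two peaks. We have $y_t\leq y_{t_*}$ on the support of $\chi_i$. Moreover, for large $n$, the condition $|t-t_*|\leq cr^{1/H}$ implies $\chi_i(t)\geq1/2$ and $y_t\geq y_{t_*}-r$. Therefore,
\begin{align}
cr^{1/H}&\leq\int_0^1\chi_i(t)\,\psi\Big(\frac{y_t-y_{t_*}}r\Big)\dd t\notag\\
&\leq\int_\R r|\hat\psi(r\xi)||m_i(\xi)|\dd\xi\label{eq:low1}\\
&\leq C(r\lambda)^N+\int_{|\xi|\geq\lambda}r|\hat\psi(r\xi)||m_i(\xi)|\dd\xi,\label{eq:low2}
\end{align}
where \eqref{eq:low1} is Fourier inversion and \eqref{eq:low2} uses $|m_i|\leq1$ and $|\hat\psi(\xi)|\leq C|\xi|^N$. By the choice of $N$, $(r\lambda)^N=o(r^{1/H})$. Since $\hat\psi$ is integrable, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:lower}
r^{2/H}\leq C\int_{|\xi|\geq\lambda}r|\hat\psi(r\xi)||m_i(\xi)|^2\dd\xi\quad\text{for large $n$.}
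\end{align}

\emph{Step 5:} Sum \eqref{eq:lower} over all peaks, extend the sum on the right to all $i$, and take expectations. Step 3 and \eqref{eq:upper} yield
\[
n^{H(s-1)}r^{2/H}\leq C\lambda^{-2s}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $H(s-1)\leq4\gamma\Delta$, that is, $s-1\leq4\Delta(\Delta+2)$. Hence
\[
1/H=s+\Delta\leq4\Delta^2+9\Delta+1\leq(2\Delta+4)^2,
\]
so that $\Delta\geq1/(2\sqrt H)-2$.
\end{proof}

Theorems~\ref{thm:ach} and~\ref{thm:conv} prove \eqref{eq:main}. Together with Lemma~\ref{lem:nec}(iii), they give the following.

\begin{cor}
For every $d\in\N$, $\lim_{H\to0}Hs_d(H)=1$. For every $d\geq2$, $1/H-s_d(H)=\Theta(H^{-1/2})$ as $H\to0$.
\end{cor}

We add two remarks. First, for $d\geq3$ the converse only requires the solution map to be bounded on some neighborhood of $b=0$. Indeed, for the drifts $\varphi(x_1)e_3$ and $f(x_1)e_2+\varphi(x_2)e_3$, the third component of the solution is affine in $\varphi$. This gives parts (i) and (ii) of Lemma~\ref{lem:nec} for small $R$, and in Step 1 one takes a density with small support. Second, we do not determine the constant in front of $H^{-1/2}$, nor whether this term is needed for $d=1$. We also make no claim about the sharpness of \eqref{eq:CG} for fractional Brownian motion itself.

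\section{Oscillatory Integrals along Space-Filling Curves}\label{sec:fill}
It remains to construct balanced paths. The effect of the factorization \eqref{eq:factor} is easiest to see on single integrals, where a classical curve and a linear map suffice.

\begin{exa}\label{exa:peano}
Let $m\geq\max\{d,2\}$ and let $\Sigma\colon[0,1]\to[0,1]^m$ be the Peano curve. It is $(1/m)$-H\"older, and it pushes Lebesgue measure on each triadic interval of length $3^{-mj}$ forward to Lebesgue measure on a cube of side length $3^{-j}$ \cite{mi80}. Let $\Phi\colon\R^m\to\R^d$ be the linear map with columns $v_i=(1,i,\dots,i^{d-1})$, $i=1,\dots,m$, and set $w=\Phi\circ\Sigma$.

Any $d$ of the $v_i$ are linearly independent. So, for every $\xi\neq0$, at least $m-d+1$ of them satisfy $|\xi\cdot v_i|\geq c|\xi|$. Let $0<\rho\leq m-d+1$ with $\rho<m$. For a triadic interval $\mathcal I$ of length $3^{-mj}$, we get
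\[
\Big|\int_{\mathcal I}e^{\iu\xi\cdot w_t}\dd t\Big|\leq\prod_{i=1}^m\min\Big\{3^{-j},\frac2{|\xi\cdot v_i|}\Big\}\leq C3^{-j(m-\rho)}|\xi|^{-\rho}.
\]
Up to a null set, $[u,t]$ is a disjoint union of such intervals, with at most $2\cdot3^m$ of them for each $j$ satisfying $3^{-mj}\leq t-u$. Summation gives, with $H=1/m$,
\begin{align}\label{eq:irreg}
\Big|\int_u^te^{\iu\xi\cdot w_v}\dd v\Big|\leq C(t-u)^{1-H\rho}|\xi|^{-\rho}.
\end{align}
This is irregularity of order $\rho$ in the sense of \cite{cagu16}, for an explicit path. No $H$-H\"older path admits a larger power of $t-u$, as one sees by taking $|\xi|=c(t-u)^{-H}$. Here $\rho$ can be as large as $1/H-d$, whereas for fractional Brownian motion the integral over $[0,1]$ has root mean square of order $|\xi|^{-1/(2H)}$.
\end{exa}

To control iterated integrals as well, we use infinitely many latent coordinates and steer each of them.

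\begin{thm}\label{thm:fill}
Let $d,K\in\N$, $H\in(0,1)$, and $0<\sigma<1/H-Kd/2$. Then there exists a $(K,\sigma)$-balanced path $w$ with $[w]_H<\infty$.
\end{thm}
\begin{proof}
For $\varepsilon>0$, set $\delta=d/2+\varepsilon$ and
\[
\sigma_\ell=\sigma+\varepsilon+(K-\ell)\delta\quad\text{for $\ell=0,\dots,K$.}
\]
Fix $\varepsilon$ such that $1<\sigma_0<1/H$. No constant below depends on the truncation parameter $n$ introduced in Step 2.

\emph{Step 1:} We define the map on the latent space. Let $g\colon\T\to[0,1]$, $g(\vartheta)=2\operatorname{dist}(\vartheta,\Z)$, be the sawtooth function. It maps the uniform distribution on $\T$ to that on $[0,1]$. For $j=qd+i$ with $q\geq0$ and $1\leq i\leq d$, set $a_j=2^{-q}e_i$, so that $|a_j|$ is comparable to $2^{-j/d}$. Define
\[
\Phi(\vartheta)=\sum_{j=1}^\infty g(\vartheta_j)a_j\in[0,2]^d\quad\text{for $\vartheta\in\T^\N$.}
\]
For $j\geq0$ and $k\in\Z^d$, let $G_{j,k}(\vartheta_1,\dots,\vartheta_j)$ be the average of $c_k\circ\Phi$ over all remaining coordinates. This is a Lipschitz function, and $G_{0,k}$ is a constant. For every $N\in\N$,
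\begin{align}\label{eq:G}
|G_{j,k}|\leq\sqrt2\prod_{j'>j}\min\Big\{1,\frac2{|k\cdot a_{j'}|}\Big\}\leq C_N\big(1+2^{-j/d}|k|\big)^{-N},
\end{align}
where the second inequality follows by keeping the first $N$ factors for which $a_{j'}$ points along a fixed largest coordinate of $k$. For $j\geq1$, set
\[
P_{j,k}(\vartheta)=\int_0^{\vartheta_j}\big(G_{j,k}(\vartheta_1,\dots,\vartheta_{j-1},v)-G_{j-1,k}(\vartheta_1,\dots,\vartheta_{j-1})\big)\dd v.
\]
The integrand has mean zero in $v$, so $P_{j,k}$ is a well-defined Lipschitz function on $\T^j$. It satisfies
\begin{align}\label{eq:P}
\partial_{\vartheta_j}P_{j,k}=G_{j,k}-G_{j-1,k},\qquad|P_{j,k}|\leq C_N\big(1+2^{-j/d}|k|\big)^{-N}.
\end{align}

\emph{Step 2:} We define the latent curve. Fix $n\in\N$. Until Step 4, we only use the phases $\vartheta_1,\dots,\vartheta_n$ and letters with $|k|\leq n$. Introduce a real variable $Y_\bk$ for each word with $1\leq|\bk|\leq K$, and let $Y_\emptyset=1$. Set
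\[
Z_\bk=\jb\bk^{\sigma_{|\bk|}}Y_\bk,\qquad U=\frac12\sum_{1\leq|\bk|\leq K}Z_\bk^2,\qquad F_k=G_{n,k}-G_{0,k},
\]
and
\begin{align}\label{eq:Q}
Q_k=\sum_{0\leq|\bk|<K}Y_\bk\frac{\partial U}{\partial Y_{\bk k}}=\sum_{0\leq|\bk|<K}\jb k^{\sigma_{|\bk|+1}}\jb\bk^{-\delta}Z_\bk Z_{\bk k}.
\end{align}
Consider the finite autonomous system
\begin{align}\label{eq:sys}
\dot Y_{\bk k}=Y_\bk F_k(\vartheta)\quad(0\leq|\bk|<K),\qquad\dot\vartheta_j=\omega_j:=\sum_kQ_k(Y)P_{j,k}(\vartheta)\quad(1\leq j\leq n).
\end{align}
Its vector field $W$ is locally Lipschitz. Solutions exist for all positive and negative times, because $\T^n$ is compact, the $F_k$ are bounded, and the equations for $Y$ are triangular. Since $\dot Y_{\bk k}$ does not depend on $Y_{\bk k}$, we have
\begin{align}
e^U\operatorname{div}(e^{-U}W)&=\sum_{j=1}^n\partial_{\vartheta_j}\omega_j-\sum_kQ_kF_k\notag\\
&=\sum_kQ_k\Big(\sum_{j=1}^n(G_{j,k}-G_{j-1,k})-F_k\Big)=0,\label{eq:div}
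\end{align}
where we used \eqref{eq:Q} and \eqref{eq:P}. By Liouville's theorem, which is valid for locally Lipschitz fields, the flow of \eqref{eq:sys} preserves the probability measure with density proportional to $e^{-U}$. We draw the initial condition from this measure. Then, at every fixed time, the $\vartheta_j$ are uniform, the $Z_\bk$ with $\bk\neq\emptyset$ are standard Gaussian, and all these variables are independent. Define
\[
w^{(n)}_t=\sum_{j=1}^ng(\vartheta_j(t))a_j.
\]

\emph{Step 3:} We select a good trajectory. Fix $p\geq2$ with $1/\sigma_0-1/p>H$ and $p\varepsilon>\sigma_0+d$. The products $Z_\bk Z_{\bk k}$ in \eqref{eq:Q} are distinct multilinear monomials in independent standard Gaussians, and hence orthonormal. Therefore,
\begin{align}
\E[\omega_j^2\mid\vartheta]&\leq\sum_{0\leq|\bk|<K}\jb\bk^{-2\delta}\sum_k\jb k^{2\sigma_1}P_{j,k}(\vartheta)^2\notag\\
&\leq C2^{j(2\sigma_1+d)/d}\leq C2^{2j\sigma_0/d},\label{eq:speed}
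\end{align}
where \eqref{eq:speed} follows from $2\delta>d$ and \eqref{eq:P}. Given $\vartheta$, the speed $\omega_j$ is a polynomial of degree at most two in Gaussian variables. For such polynomials the $L^p$ norm is at most $C_p$ times the $L^2$ norm, regardless of the number of variables \cite[Theorem 5.10]{ja97}. Hence $\|\omega_j\|_{L^p}\leq C2^{j\sigma_0/d}$. By stationarity and $\sigma_0>1$,
\[
\|w^{(n)}_t-w^{(n)}_u\|_{L^p}\leq C\sum_{j\geq1}2^{-j/d}\min\big\{1,|t-u|2^{j\sigma_0/d}\big\}\leq C|t-u|^{1/\sigma_0}.
\]
Kolmogorov's continuity theorem now gives
\begin{align}\label{eq:hol}
\E\,[w^{(n)}]_H^p\leq C.
\end{align}

Next, \eqref{eq:sys} implies $\dot Z_{\bk k}=\jb k^{\sigma_{|\bk|+1}}\jb\bk^{-\delta}Z_\bk F_k$. Thus $\|\dot Z_\bk(t)\|_{L^p}\leq C\jb\bk^{\sigma_0}$ for every nonempty word $\bk$. By stationarity and H\"older's inequality,
\[
\E\sup_{t\in[0,1]}|Z_\bk(t)|^p\leq\E|Z_\bk(0)|^p+p\int_0^1\E\big[|Z_\bk(t)|^{p-1}|\dot Z_\bk(t)|\big]\dd t\leq C\jb\bk^{\sigma_0}.
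\]
As $p\varepsilon>\sigma_0+d$, it follows that
\begin{align}\label{eq:sup}
\E\sum_{1\leq|\bk|\leq K}\jb\bk^{-p\varepsilon}\sup_{t\in[0,1]}|Z_\bk(t)|^p\leq C.
\end{align}
Add \eqref{eq:hol} and \eqref{eq:sup}, and recall that $\sigma_\ell\geq\sigma+\varepsilon$. We obtain an initial condition for which
\begin{align}\label{eq:good}
[w^{(n)}]_H\leq C\qquad\text{and}\qquad\sup_{t\in[0,1]}|Y_\bk(t)|\leq C\jb\bk^{-\sigma}\quad\text{for all $|\bk|\leq K$.}
\end{align}
Along this trajectory, define $J^\bk_{u,t}$ like $I^\bk_{u,t}$, with $F_k(\vartheta(t))$ in place of $c_k(w_t)$, and set $J^\emptyset_{u,t}=1$. Integrating the first equation in \eqref{eq:sys} gives
\[
Y_{(k_1,\dots,k_\ell)}(t)=J^{(k_1,\dots,k_\ell)}_{u,t}+\sum_{i=1}^\ell Y_{(k_1,\dots,k_i)}(u)\,J^{(k_{i+1},\dots,k_\ell)}_{u,t}.
\]
Weights multiply under concatenation of words, so \eqref{eq:good} and induction on $\ell$ yield
\begin{align}\label{eq:J}
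|J^\bk_{u,t}|\leq C\jb\bk^{-\sigma}\quad\text{for all $|\bk|\leq K$ and $0\leq u\leq t\leq1$.}
\end{align}

\emph{Step 4:} We let $n\to\infty$. By \eqref{eq:good} and the Arzel\`a--Ascoli theorem, a subsequence of $w^{(n)}$ converges uniformly to a path $w\colon[0,1]\to[0,2]^d$ with $[w]_H\leq C$. For each fixed $k$,
\[
|G_{n,k}(\vartheta(t))-c_k(w_t^{(n)})|\leq C|k|2^{-n/d}.
\]
Hence \eqref{eq:J} holds for the iterated integrals of the centered functions $\bar c_k(t)=c_k(w_t)-G_{0,k}$, now with arbitrary letters in $\Z^d$.

Finally, substitute $c_k(w_t)=G_{0,k}+\bar c_k(t)$ into $I^\bk_{u,t}$ and expand the product into $2^{|\bk|}$ terms. In each term, fix the times attached to the constant factors. The remaining integral is a product of centered iterated integrals over the intervals between these times, each bounded by \eqref{eq:J}. Since $|G_{0,k}|\leq C\jb k^{-\sigma}$ by \eqref{eq:G}, every term is at most $C\jb\bk^{-\sigma}$ in modulus. Thus $w$ is $(K,\sigma)$-balanced.
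\end{proof}

\appendix
\section{An A Priori Estimate}\label{sec:app}
The following is a form of Davie's lemma \cite{da08}. We include a proof, by the smoothing argument of \cite{bagu17,deguhoti19}, to make the dependence of the constants explicit.

\begin{lem}\label{lem:apriori}
Let $V_t$, $t\in[0,1]$, be vector fields on $\R^D$ such that $t\mapsto V_t$ is continuous with values in $C_b^\infty$. Set $L_t=V_t\cdot\nabla$, $A^0_{u,t}=\mathrm{id}$, and
\[
A^\ell_{u,t}=\int_{u<t_1<\dots<t_\ell<t}L_{t_1}\cdots L_{t_\ell}\dd t_1\cdots\mathrm dt_\ell.
\]
Let $K\in\N$, $\gamma\in(1/(K+1),1)$, and $M\geq1$. Suppose that
\begin{align}\label{eq:driver}
\|A^\ell_{u,t}\phi\|_{C^n}\leq M(t-u)^{\ell\gamma}\|\phi\|_{C^{n+\ell}}
\end{align}
for all $\phi\in C_b^\infty$, $u\leq t$, $1\leq\ell\leq K$, and $0\leq n\leq K+1-\ell$. Then there is a $T=T(D,K,\gamma,M)>0$ such that every solution of $\dot z=V_t(z)$ satisfies $|z_t-z_u|\leq1$ whenever $0\leq t-u\leq T$.
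\end{lem}
\begin{proof}
For $n=1,\dots,K+1$, define
\[
R^n_{u,t}\phi=\phi(z_t)-\sum_{\ell=0}^{n-1}(A^\ell_{u,t}\phi)(z_u),\qquad\|R^n_{u,t}\|=\sup\{|R^n_{u,t}\phi|:\phi\in C_b^\infty,\ \|\phi\|_{C^n}\leq1\}.
\]
Let $\Lambda\geq1$, to be chosen below. We only consider pairs $u<t$ with $h:=(t-u)^\gamma\leq1/\Lambda$. Let $S$ be the supremum of $\|R^{K+1}_{u,t}\|/h^{K+1}$ over these pairs. Iterating $\phi(z_t)=\phi(z_u)+\int_u^t(L_v\phi)(z_v)\dd v$ shows that $\|R^{K+1}_{u,t}\|\leq C_V(t-u)^{K+1}$, so $S$ is finite. From here on, $C$ depends only on $D$ and $K$.

Let $1\leq n\leq K$ and $\|\phi\|_{C^n}\leq1$. Let $\phi_r$ be the mollification of $\phi$ at scale $r=\Lambda h\leq1$ with a fixed kernel in $C_c^\infty$ that has integral one and vanishing moments of orders $1,\dots,K$. Then
\[
\|\phi-\phi_r\|_{C^\ell}\leq Cr^{n-\ell}\quad(0\leq\ell<n),\qquad\|\phi_r\|_{C^\ell}\leq Cr^{n-\ell}\quad(n\leq\ell\leq K+1).
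\]
Inserting these bounds and \eqref{eq:driver} into the identity
\[
R^n_{u,t}\phi=R^n_{u,t}(\phi-\phi_r)+\sum_{\ell=n}^K(A^\ell_{u,t}\phi_r)(z_u)+R^{K+1}_{u,t}\phi_r,
\]
we obtain
\begin{align}\label{eq:Rn}
\|R^n_{u,t}\|\leq C\big(M\Lambda^K+S/\Lambda\big)h^n\quad\text{for $1\leq n\leq K$.}
\end{align}
Let $v=(u+t)/2$. Chen's relation $A^\ell_{u,t}=\sum_{i=0}^\ell A^{\ell-i}_{u,v}A^i_{v,t}$ gives
\[
R^{K+1}_{u,t}\phi=R^{K+1}_{u,v}\phi+R^{K+1}_{v,t}\phi+\sum_{i=1}^KR^{K+1-i}_{u,v}(A^i_{v,t}\phi).
\]
Together with \eqref{eq:driver} and \eqref{eq:Rn}, this implies
\[
S\leq2^{1-(K+1)\gamma}S+CM\big(M\Lambda^K+S/\Lambda\big).
\]
Since $(K+1)\gamma>1$, we can choose $\Lambda=\Lambda(D,K,\gamma,M)$ so that the total coefficient of $S$ on the right is less than one. Then $S$ is bounded in terms of $D,K,\gamma,M$. Now \eqref{eq:Rn} with $n=1$ yields $\min\{1,|z_t-z_u|\}\leq C'(t-u)^\gamma$ with $C'=C'(D,K,\gamma,M)$, and the claim follows.
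\end{proof}

\end{document}
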